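# Sharp bound on FWER for correlated normal distribution with given eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonferroni's procedure is conservative for correlated normal statistics. A common remedy replaces the number $n$ of hypotheses by an "effective number of tests" computed from the eigenvalues of the correlation matrix. We determine how large a correction the eigenvalues can justify. For every $n$ and every spectrum, we give an explicit formula for the smallest cut-off that controls the family wise error rate (FWER) over all correlation matrices with that spectrum, up to an additive error $O(\sqrt{\log\log\log n})$. Outside a critical window we also find the smallest valid effective number up to $o(n)$, and we characterize the spectra that force the FWER of Bonferroni's procedure to vanish. Of five effective numbers in common use, only that of Cheverud and Nyholt is asymptotically valid. The FWER of each of the other four can tend to one.

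## 1 Introduction

The FWER of a multiple testing procedure is the probability that it rejects some true hypothesis. Bonferroni's procedure controls it under any dependence. For two-sided normal tests, so does the slightly sharper procedure of Šidák (1967); see also Jin, Ke and Wang (2026). Neither uses the correlations, and both can be very conservative.

Das and Bhandari (2021) studied $n$ normal statistics with common correlation $\rho$, each tested at size $\alpha_n$. They gave the asymptotic bound $\alpha_n[n-(n-1)\rho]$ on the FWER and called for a correlation correction. Dey and Bhandari (2023) showed that the limit is zero for fixed $\rho>0$; see also Proschan and Shaw (2011). Corrected procedures have since been given for equicorrelated and block equicorrelated models (Datta and Dey, 2025; Hiltunen and Rho, 2026).

The factor $n-(n-1)\rho$ is a function of the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Under equicorrelation it equals both $n+1-\lambda_1$ and $\sum_k\min(\lambda_k,1)$. Functions of this kind are widely used in genetics, in place of $n$, for general correlation matrices. The usual ones are:

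- $n+1-n^{-1}\sum_k\lambda_k^2$ (Cheverud, 2001; Nyholt, 2004);
- $\sum_k\{I(\lambda_k\ge1)+\lambda_k-\lfloor\lambda_k\rfloor\}$ (Li and Ji, 2005);
- the number of eigenvalues needed to reach 99.5% of the trace (Gao et al., 2008);
- $n^{-1}(\sum_k\sqrt{\lambda_k})^2$ (Galwey, 2009);
- $\sum_k\min(\lambda_k,1)$ (Li et al., 2011).

These formulas are heuristic, and numerical studies have found such corrections inaccurate (Dudbridge and Koeleman, 2004; Salyakina et al., 2005). To our knowledge, it has not been determined which functions of the eigenvalues give a valid correction, or which is the best.

In this work we answer these questions by maximizing the FWER over all correlation matrices with a given spectrum. Theorem 3.1 finds the optimal cut-off. It shows that the worst case is essentially a subfamily following a $d$-factor version of the equicorrelated model. Theorem 3.2 works on the finer scale of the FWER itself.

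The closest earlier results concern special cases. When only the rank $d$ is used, the sharp asymptotic bound $\sqrt{d(1-n^{-2/d})}$ on the maximum comes from spherical caps (Berk et al., 2013; Zhang, 2017), and we use the same cap estimates. The role of correlations of order $1/\log n$ is classical for stationary sequences (Berman, 1964; Mittal and Ylvisaker, 1975). We also borrow the root mean square (rms) correlation from Efron (2010), and the removal of leading principal components from Fan, Han and Gu (2012).

## 2 Description of the problem

Let $(X_1,\dots,X_n)$ be jointly normal with unit variances and correlation matrix $\Sigma$, which may be singular. The hypothesis $H_{0i}:X_i\sim N(0,1)$ is rejected when $|X_i|>c$, so each test has size $p=p(c)=2\Phi(-c)$. The FWER is largest when all the hypotheses are true, and we assume this from now on.

A *spectrum* is a vector $\lambda$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\sum_k\lambda_k=n$. We put $\lambda_k=0$ for $k>n$. Define
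$$F(\lambda,c)=\sup\Big\{P_\Sigma\big(\max_i|X_i|>c\big):\ \Sigma\text{ has spectrum }\lambda\Big\}.$$
Fix $\alpha\in(0,1/2]$. The smallest cut-off that the eigenvalues can justify is
$$c^*(\lambda,\alpha)=\inf\{c:F(\lambda,c)\le\alpha\}.$$

Testing with effective number $M$ means choosing $c$ so that $(1-p(c))^M=1-\alpha$. Let $M^*=M^*(\lambda,\alpha)$ be the number corresponding to $c^*$. A formula $M(\lambda)$ controls the FWER for all $\Sigma$ exactly when $M\ge M^*$ for all $\lambda$. Šidák's inequality, $P(\max_{i\in S}|X_i|\le c)\ge(1-p)^{|S|}$, gives $M^*\le n$.

We want to find $c^*$ and $M^*$.

**Notation.** $C$ denotes an absolute constant that may change from line to line, and $\ell(x)=\sqrt{\log\log(x+16)}$.

## 3 Main theorems

Consider $N$ statistics
$$\sqrt{1-b}\,\langle u_i,\xi\rangle+\sqrt b\,\varepsilon_i,\qquad i=1,\dots,N. \tag{1}$$
Here $\xi\sim N(0,I_d)$, the $\varepsilon_i$ are further independent $N(0,1)$ variables, and the $u_i$ are unit vectors with $\sum_i u_iu_i^T=(N/d)I_d$. The correlation matrix has $d$ eigenvalues $b+(1-b)N/d$, and the others equal $b$. For $d=1$ this is the equicorrelated model, up to signs.

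We say that $(N,d,b)$ *fits* $\lambda$ if $1\le d\le N\le n$, $0\le b\le1$, and
$$b\le\lambda_N,\qquad b+(1-b)N/d\le\lambda_d .$$
Put $f_d(h)=d(1-e^{-2h/d})$ and
$$m_d(H,b)=\max_{0\le h\le H}\Big\{\sqrt{(1-b)f_d(h)}+\sqrt{2b(H-h)}\Big\},$$
$$W(\lambda)=\max\{m_d(\log N,b):(N,d,b)\text{ fits }\lambda\}.$$

**Theorem 3.1.** *For every $n$, every spectrum $\lambda$ and every $\alpha\in(0,1/2]$,*
$$W(\lambda)-C\ \le\ c^*(\lambda,\alpha)\ \le\ W(\lambda)+C\,\ell(W(\lambda))+\Phi^{-1}(1-\alpha).$$

Since $W\le\sqrt{2\log n}$, the error is $O(\sqrt{\log\log\log n})$ for fixed $\alpha$. The mean and median of $\max_i|X_i|$ differ by at most one. So the theorem also gives, to the same accuracy, the largest expected maximum allowed by a spectrum.

Multiplying the effective number by a constant moves a large cut-off $c$ by only $O(1/c)$. To see such factors we need a second quantity. For $N\le n$ we have $\sum_{k\le N}\lambda_k\ge N$, so there is a smallest $t_N$ with $\sum_{k\le N}\min(\lambda_k,t_N)=N$. Define
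$$r_N=\frac1N\Big(\sum_{k\le N}\{\min(\lambda_k,t_N)-1\}^2\Big)^{1/2},\qquad N_\lambda(y)=\max\{N\le n:r_N\log n\le y\}.$$
By eigenvalue interlacing, $r_N$ is a lower bound for the rms correlation $(N^{-2}\sum_{i\ne j}\Sigma_{ij}^2)^{1/2}$ of any $N$ of the statistics.

**Theorem 3.2.** *(a) For every spectrum $\lambda$, every $c>0$ and every $N\le n$,*
$$F(\lambda,c)\le1-(1-p)^{N-1}+2(1+np)\exp\{-c^2(r_N-N^{-1/2})/12\}.$$

*(b) Take any sequence of spectra with $n\to\infty$, and positive numbers $y_n\to0$ and $y_n'\to\infty$. If $np\to\tau\in(0,\infty)$, then*
$$1-e^{-\tau N_\lambda(y_n)/n}-o(1)\le F(\lambda,c)\le1-e^{-\tau N_\lambda(y_n')/n}+o(1). \tag{2}$$
*Moreover,*
$$N_\lambda(y_n)-o(n)\le M^*\le N_\lambda(y_n')+o(n). \tag{3}$$

*(c) If $np\to\tau\in(0,\infty)$, then $F(\lambda,c)\to0$ if and only if $N_\lambda(y)=o(n)$ for every fixed $y>0$.*

**Note.**

1. Under equicorrelation $\rho\ge0$, we have $W=\sqrt{2(1-\rho)\log n}+O(1)$ and $r_N=\rho\sqrt{1-1/N}$. So Bonferroni's FWER vanishes when $\rho\log n\to\infty$. This contains the known zero limit for one-sided tests, whose FWER at a given cut-off is smaller.
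2. If $d$ eigenvalues equal $n/d$ and the rest vanish, then $W=\sqrt{d(1-n^{-2/d})}+O(1)$. This is the rank bound mentioned above.

Theorem 3.2 takes a simple form when only a few eigenvalues are large. Write
$$\bar\lambda(d,N)=(\lambda_{d+1}+\dots+\lambda_{d+N})/N .$$

**Corollary 3.2.1.** *Suppose that $d=d_n\ge0$ satisfies $d=o(\log^2n)$ and $\lambda_{d+1}=o(n/\log^2n)$. Let $g(x)$ be the largest $N\le n$ with $\bar\lambda(d,N)\ge x$, or zero if there is none. For every fixed $\delta\in(0,1)$, (2) and (3) hold with $g(1)$ in place of $N_\lambda(y_n)$ and $g(1-\delta)$ in place of $N_\lambda(y_n')$. In particular, $M^*\sim n$ whenever $\lambda_1=o(n/\log^2n)$.*

In words, one deletes the large eigenvalues and counts how many of the next ones can be taken while their average stays at least one.

### 3.1 An alternate form of the statistics

Write $\Sigma=U\operatorname{diag}(\lambda)U^T$ with $U$ orthogonal. Then
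$$X_i=\sum_kv_{ik}\xi_k,\qquad v_{ik}=\sqrt{\lambda_k}\,U_{ik},\qquad\sum_kv_{ik}^2=1,$$
where the $\xi_k$ are i.i.d. $N(0,1)$. For a set $S$ of $N$ indices, the numbers $x_k=\sum_{i\in S}U_{ik}^2$ satisfy
$$0\le x_k\le1,\qquad\sum_kx_k=N,\qquad\sum_k\lambda_kx_k=N. \tag{4}$$
Let $a_i(d)=\sum_{k>d}v_{ik}^2$ be the variance of $X_i$ left after $d$ principal components. By (4),
$$\min_{i\in S}a_i(d)\le\frac1N\sum_{k>d}\lambda_kx_k\le\bar\lambda(d,N). \tag{5}$$

Finally, with $a=a_i(d)$ and $R_d^2=\xi_1^2+\dots+\xi_d^2$, we can write
$$X_i=\sqrt{1-a}\,R_dT+\sqrt a\,\varepsilon. \tag{6}$$
Here $T$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$, and $\varepsilon\sim N(0,1)$ is independent of $T$.

## 4 Proof of the main theorems

The proof has four steps. Steps 1 and 2 give the two bounds of Theorem 3.1, and Steps 3 and 4 give Theorem 3.2. The supporting lemmas are in the appendix.

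By the Gaussian isoperimetric inequality, $\max_i|X_i|$ exceeds its median by more than $u\ge0$ with probability at most $\Phi(-u)$. Hence
$$c^*(\lambda,\tfrac12)\le c^*(\lambda,\alpha)\le c^*(\lambda,\tfrac12)+\Phi^{-1}(1-\alpha).$$
It is therefore enough to prove Theorem 3.1 for $\alpha=1/2$.

### 4.1 Step 1: the upper bound of Theorem 3.1

Let $N_0$ be a large absolute constant. For $N_0\le N\le n$, put $N_1=\lfloor N/\log^2N\rfloor$. We claim that some triple $(N_1,d,b)$ fits $\lambda$ and satisfies
$$\min\{1,\bar\lambda(d,N)\}\le b+1/\log N. \tag{7}$$

If $\lambda_{N_1}\ge1$, take $d=b=1$. Otherwise take $b=\lambda_{N_1}$. Let $d$ be the largest $k\le N_1$ with $\lambda_k-b\ge(1-b)N_1/k$, or zero if there is none. Since $\lambda_k\le b$ for $k>N_1$,
$$\sum_{k=d+1}^{d+N}(\lambda_k-b)\le(1-b)N_1(1+\log N_1)\le\frac{(1-b)N}{\log N}.$$
For $d=0$ the left side would be at least $(1-b)N$, which is impossible. So $d\ge1$, the triple fits, and (7) holds. Denote these values by $d_N$ and $b_N$.

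Now relabel the statistics, assigning the labels $N=n,n-1,\dots,N_0$ in turn. When label $N$ is to be assigned, $N$ statistics remain. By (5) and (7), we can give it to one of them so that
$$a_N(d_N)\le b_N+1/\log N .$$

Apply (6) to $X_N$ with $d=d_N$. By Lemma 6.2 and the bound $P(|\varepsilon|>x)\le e^{-x^2/2}$, the probability integral transform gives independent standard exponential variables $E_1,E_2$ with
$$(d-1)T^2\le f_d(E_1),\qquad\varepsilon^2\le2E_2 .$$
For $d\ge2$ this uses $f_{d-1}\le f_d$, and for $d=1$ the first inequality is trivial.

Put $H_N=\log N+3\log\log N$. Then $P(E_1+E_2>H_N)=(1+H_N)/(N\log^3N)$. These probabilities sum to at most $1/8$ over $N\ge N_0$, if $N_0$ is large. So with probability at least $7/8$, for all $N\ge N_0$,
$$\sqrt{(1-a)(d-1)}\,|T|+\sqrt a\,|\varepsilon|\le m_d(H_N,a)\le m_d(\log N_1,b_N)+C\le W+C. \tag{8}$$
The middle inequality is Lemma 6.1, since $H_N-\log N_1=O(\log\log N)$.

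It remains to control the radii. The chi-square Chernoff bound (Laurent and Massart, 2000), combined with Doob's maximal inequality, gives
$$P\Big(\max_{k\le K}(R_k^2-k)>2\sqrt{Kx}+2x\Big)\le e^{-x}.$$
Outside this event, $R_k\le\sqrt k+\sqrt{2x}$ for $K/2<k\le K$. Take $K=2^j$ and $x=\log\{8(j+1)^2\}$ for $j=0,1,\dots$. With probability at least $3/4$,
$$R_k\le\sqrt{k-1}+C\ell(k)\quad\text{for all }k. \tag{9}$$

Under (8) we also have $\sqrt{1-a}\,|T|\le\min\{1,(W+C)/\sqrt{d-1}\}$. So (6), (8) and (9) give
$$|X_N|\le W+C+C\ell(d)\min\Big\{1,\frac{W+C}{\sqrt{d-1}}\Big\}\le W+C\ell(W),$$
because $\ell(d)/\sqrt{d-1}$ decreases in $d$.

Fewer than $N_0$ statistics are left, and with probability at least $7/8$ they are all bounded by $C$. The three exceptional events have total probability at most $1/2$. This completes Step 1.

### 4.2 Step 2: the lower bound of Theorem 3.1

Let $(N,d,b)$ attain $W$, and put $H=\log N$. Since $W\le\sqrt{2H}$, we may assume that $H$ exceeds a large absolute constant. When $d\le H^3$, put $N'=d\lfloor N/(2d)\rfloor$, so that $N/4\le N'\le N/2$.

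**Case 1: $d>H^3$, or $d\le H^3$ and $\lambda_{N'}\ge1$.**

The eigenvalues of model (1) sum to $N$, and the $k$th is at most $\min(\lambda_k,N/d)$. Hence $t_N\le N/d$ and $r_N^2\le t_N/N\le1/d$. Also, $\lambda_{N'}\ge1$ implies $r_{N'}=0$. So in either situation some $N''\in[N/4,N]$ has $r_{N''}\le H^{-3/2}$.

Choose $c$ with $N''p(c)=1$. Since $1-e^{-1}>1/2$, Lemma 6.4 gives $F(\lambda,c)>1/2$ once $H$ exceeds an absolute constant. Therefore
$$c^*(\lambda,\tfrac12)\ge c\ge\sqrt{2H}-C\ge W-C.$$

**Case 2: $d\le H^3$ and $b':=\lambda_{N'}<1$.**

Note that $b'\ge b$. Put $H'=H-10\log H$, let $h$ attain $m_d(H',b')$, and set
$$J=\lceil d^2e^h\rceil,\qquad K=\lceil e^{H'-h}\rceil .$$
Then $JK\le4d^2e^{H'}\le N'/d$.

Let $u_1,\dots,u_{N'}$ be the union of $N'/d$ orthonormal bases of $\mathbb R^d$, chosen as follows. Take $J$ independent uniformly random bases, repeat each $K$ times, and choose the others arbitrarily. Form model (1) with these vectors and with $b'$.

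Its first $d$ eigenvalues equal $1+(1-b')(N'/d-1)$, which is at most $\lambda_d$. The others equal $\lambda_{N'}$. All of them are at least $\lambda_{n-N'+1}$, because $N'\le n/2$. By Lemma 6.3, this model is a subfamily of a normal vector with spectrum $\lambda$, for every choice of the bases.

The first vectors of the $J$ random bases have inner products $R_dT_j$ with $\xi$, where the $T_j$ are independent copies of $T$, independent of $R_d$. Let $t^2=1-e^{-2h/d}$. Lemma 6.2 gives $P(|T|\ge t)\ge e^{-h}/d$, which is trivial for $d=1$. So $\max_j|T_j|\ge t$ with probability at least $1-e^{-d}$.

Select the best $j$, and then the copy of that vector whose noise is largest in the same direction. We have $ER_d\ge\sqrt d-1$, and the expected maximum of $K$ independent standard normals is at least $\sqrt{2\log K}-C$. Hence
$$E\max_i|X_i|\ge\sqrt{1-b'}\,(\sqrt d-1)(1-e^{-d})\,t+\sqrt{2b'(H'-h)}-C\ge m_d(H',b')-C .$$
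By Lemma 6.1, the right side is at least $m_d(H,b)-C=W-C$. Some fixed choice of the bases does at least as well as this average, and the median is within one of the mean. This completes the proof of Theorem 3.1. ∎

### 4.3 Step 3: proof of Theorem 3.2(a)

If $\lambda_N\ge1$, then $r_N=0$ and the bound is trivial. So suppose that $\lambda_N<1$. Write $t=t_N$ and $r=r_N$. Put $\mu_k=\min(\lambda_k,t)$ for $k\le N$, $\mu_k=0$ for $k>N$, and $w_k=\mu_k/N$. Then
$$\sum_kw_k=1,\qquad s^2:=\sum_kw_k^2=r^2+1/N .$$

We first show that all but at most $N-1$ indices $i$ satisfy
$$\sum_kw_kv_{ik}^2\ge r^2. \tag{10}$$
Take any set $S$ of $N$ indices, with $x_k$ as in (4). For $k\le N$ we have $(t-\mu_k)\lambda_k=(t-\mu_k)\mu_k$. Since $\lambda_N\le\min(\mu_k,1)$, we also have $t\lambda_N\le(t-\mu_k)\mu_k+\mu_k$. Using $\sum_{k>N}x_k=\sum_{k\le N}(1-x_k)$, we obtain
$$
\begin{aligned}
tN-\sum_k\mu_k\lambda_kx_k&=\sum_k(t-\mu_k)\lambda_kx_k\\
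&\le\sum_{k\le N}\{(t-\mu_k)\mu_kx_k+t\lambda_N(1-x_k)\}\\
&\le\sum_{k\le N}\{(t-\mu_k)\mu_k+\mu_k\}=tN-N^2r^2 .
\end{aligned}
$$
The average over $S$ of the left side of (10) is $N^{-2}\sum_k\mu_k\lambda_kx_k$, which is therefore at least $r^2$. So no $N$ indices can all violate (10).

By Šidák's inequality, the indices violating (10) contribute at most $1-(1-p)^{N-1}$ to the FWER. For the others, put
$$Q=\sum_kw_k\xi_k^2,\qquad z=c^2r^2/s,\qquad A=\{Q\le1+sz/3\}.$$
We have $w_k\le s$, and $-\log(1-x)\le x+x^2$ on $[0,1/2]$. So $Ee^{(Q-1)/(4s)}\le e^{1/8}$, and $P(A^c)\le e^{1/8-z/12}$.

Weighting by $e^{-Q/(2s)}$ changes the variance of $\xi_k$ to $(1+w_k/s)^{-1}$. Thus
$$P(|X_i|>c,\ A)\le e^{1/(2s)+z/6}\prod_k(1+w_k/s)^{-1/2}\;p(c/\sigma_i)\le e^{1/4+z/6}\,p(c/\sigma_i),$$
where, under (10),
$$\sigma_i^2=\sum_k\frac{v_{ik}^2}{1+w_k/s}\le1-\frac{r^2}{2s}.$$
The function $e^{x^2/2}p(x)$ is decreasing, so $p(c/\sigma_i)\le p(c)e^{-z/4}$.

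The indices satisfying (10) therefore contribute at most $e^{1/4}(1+np)e^{-z/12}$, including $P(A^c)$. Since $z\ge c^2(r-N^{-1/2})$, part (a) follows.

### 4.4 Step 4: the remaining statements

*Proof of (2).* If $N_\lambda(y_n')=n$, the upper bound is Šidák's inequality. Otherwise apply (a) with $N=\max\{N_\lambda(y_n')+1,\lceil\sqrt n\rceil\}$. Then $r_N\log n>y_n'$ and $c^2\sim2\log n$, so the last term in (a) vanishes.

For the lower bound, pass to a subsequence on which $N_\lambda(y_n)/n$ converges. If the limit is zero there is nothing to prove. Otherwise apply Lemma 6.4 with $N=N_\lambda(y_n)$.

*Proof of (3).* Testing with effective number $mn$, for fixed $m>0$, gives $\tau=-m^{-1}\log(1-\alpha)$. By (2), along any subsequence, $F$ is eventually above $\alpha$ if $\liminf N_\lambda(y_n)/n>m$. It is eventually below $\alpha$ if $\limsup N_\lambda(y_n')/n<m$. Since $F$ is monotone in $c$, (3) follows.

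*Proof of (c).* If $N_\lambda(y)=o(n)$ for each fixed $y$, the same holds for some $y_n'\to\infty$, and (2) gives $F\to0$. Otherwise $N_\lambda(y)/n$ has a positive limit along a subsequence, for some $y$. By Lemma 6.4, $F$ stays away from zero on that subsequence. This completes the proof of Theorem 3.2. ∎

*Proof of Corollary 3.2.1.* For the lower bounds we may assume that $N=g(1)$ is of order $n$. Since $\min(\lambda_k,\lambda_{d+1})\ge\lambda_{d+k}$, we have $t_N\le\lambda_{d+1}$. So $r_N^2\le\lambda_{d+1}/N=o(1/\log^2n)$, and $g(1)\le N_\lambda(y_n)$ for some $y_n\to0$.

For the upper bounds we may assume that $d\ge1$, since $g(1)=n$ when $d=0$. Let $N>\max\{g(1-\delta),\sqrt n\}$. Then $\sum_{k\le d}\min(\lambda_k,t_N)\ge\delta N$, so $r_N^2\ge\delta^2/d-n^{-1/2}$ by the Cauchy–Schwarz inequality. Hence $N_\lambda(y_n')\le\max\{g(1-\delta),\sqrt n\}$ for some $y_n'\to\infty$. ∎

## 5 Conclusion

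We can now assess the formulas of Section 1.

**Theorem 5.1.** *Suppose that we test with effective number $M=M(\lambda)$.*

*(a) If $M\ge n-\lambda_1$, then the FWER is at most $\alpha+o(1)$ as $M\to\infty$, uniformly in $n$ and $\Sigma$.*

*(b) If $\lambda_1=o(n/\log^2n)$ and $M/n\to m\in[0,1]$, then $F\to1-(1-\alpha)^{1/m}$, which is read as $1$ when $m=0$.*

*Proof.* Part (b) is Corollary 3.2.1 with $d=0$, together with monotonicity in $c$ when $m=0$.

For (a), put $a_i=a_i(1)$, so that $\sum_ia_i=n-\lambda_1\le M$. Fix $\delta\in(0,1)$. At most $M/(1-\delta)$ indices have $a_i>1-\delta$. By Šidák's inequality they contribute at most $1-(1-\alpha)^{1/(1-\delta)}$.

Put $u=(c-\sqrt c)^2/2$, which tends to infinity. The function $e^{-u/a}/a$ increases on $(0,u]$. So every other index satisfies
$$P(|X_i|>c,\ |\xi_1|\le\sqrt c)\le e^{-u/a_i}\le a_i\,\frac{e^{-u/(1-\delta)}}{1-\delta}=a_i\,o(p).$$
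These terms sum to $o(Mp)=o(1)$, and $P(|\xi_1|>\sqrt c)\to0$. Finally let $\delta\to0$. ∎

Part (a) covers $n+1-\lambda_1$. It also covers the Cheverud–Nyholt number, because $n^{-1}\sum_k\lambda_k^2\le\lambda_1$.

For the other four formulas, take $n/k$ eigenvalues equal to an integer $k$ and the rest zero, where $k\to\infty$ and $k=o(n/\log^2n)$. Each formula is then at most $n/k$, so its worst-case FWER tends to one by (b).

Thus one spectral reading of the bound of Das and Bhandari, $n+1-\lambda_1$, extends asymptotically to all correlation matrices. The other, $\sum_k\min(\lambda_k,1)$, does not.

For banded or block diagonal matrices of width $o(n/\log^2n)$, we have $\lambda_1=o(n/\log^2n)$ and hence $M^*\sim n$. A substantial correction may well be valid for a particular matrix of this kind, but the eigenvalues alone cannot justify it.

Two points are not settled here. We have not optimized the constant $C$ in Theorem 3.1. Also, when $r_N$ is of exact order $1/\log n$ for a positive fraction of the values of $N$, the two sides of (2) differ. In this critical window we have shown that $F$ stays away from zero, but we have not found its limit.

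## 6 Appendix

**Lemma 6.1.** *The function $m_d(H,b)$ is nondecreasing in $H$ and in $b$, and is at most $\sqrt{2H}$. For $H'\ge H>0$ and $b,b'\in[0,1]$,*
$$m_d(H',b')\le m_d(H,b)+\sqrt{2H(b'-b)_+}+(H'-H)\sqrt{2/H}.$$

*Proof.* Monotonicity in $H$ is clear. Since $f_d(h)\le2h$, the Cauchy–Schwarz inequality gives $m_d(H,b)\le\sqrt{2H}=m_d(H,1)$.

The geometric mean of two nonnegative concave functions is concave. So the expression being maximized is jointly concave in $(h,H,b)$, and $m_d$ is concave. Being concave in $b$ and largest at $b=1$, it is nondecreasing in $b$.

Concavity and $m_d(0,b')=0$ give
$$m_d(H',b')\le(H'/H)\,m_d(H,b')\le m_d(H,b')+(H'-H)\sqrt{2/H}.$$
For $b'\le b$, finish by monotonicity. For $b'>b$, use $\sqrt{b'}\le\sqrt b+\sqrt{b'-b}$. ∎

**Lemma 6.2.** *Let $T$ be one coordinate of a uniform unit vector in $\mathbb R^d$, where $d\ge2$. For $0\le t<1$,*
$$d^{-1}(1-t^2)^{(d-1)/2}\le P(|T|\ge t)\le(1-t^2)^{(d-1)/2}.$$

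*Proof.* With $\beta=(d-1)/2$, the variable $1-T^2$ has the $\mathrm{Beta}(\beta,1/2)$ distribution. So $P(1-T^2\le y)/y^\beta$ increases on $(0,1]$, from $1/\{\beta B(\beta,1/2)\}$ to $1$. By log-convexity of $\Gamma$,
$$\beta B(\beta,\tfrac12)=\sqrt\pi\,\frac{\Gamma(\beta+1)}{\Gamma(\beta+1/2)}\le\sqrt{\pi d/2}\le d.\qquad∎$$

**Lemma 6.3.** *Let $G$ be an $L\times L$ correlation matrix whose ordered eigenvalues satisfy $\lambda_k\ge\nu_k\ge\lambda_{k+n-L}$ for $k\le L$. Then $G$ is a principal submatrix of a correlation matrix with spectrum $\lambda$.*

*Proof.* By the converse of the interlacing theorem (Fan and Pall, 1957), these inequalities imply that some real symmetric matrix with spectrum $\lambda$ has a leading $L\times L$ block with spectrum $\nu$.

Conjugate this matrix by a block diagonal orthogonal matrix. The first block can be chosen to turn the leading block into $G$. Every real symmetric matrix is orthogonally similar to one with constant diagonal, so the second block can be chosen to make the remaining diagonal entries equal. They sum to $n-L$, so each equals one. ∎

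**Lemma 6.4.** *Take any sequence of spectra, and integers $N\le n$ with $N\to\infty$ and $Np\to\tau\in(0,\infty)$. If $r_N\log N\to0$, then $\liminf F(\lambda,c)\ge1-e^{-\tau}$. If $r_N\log N$ is bounded, then $\liminf F(\lambda,c)>0$.*

*Proof.* We build a nearly independent subfamily and then apply Lemma 6.3.

*The eigenvalues.* Hadamard matrices exist in all orders $2^i12^j$, by taking Kronecker products. Let $L$ be the largest such order not exceeding $N-\sqrt N$. Since $\log12/\log2$ is irrational, $L/N\to1$. For $k\le L$ put
$$\nu_k=\max\{\lambda_{k+n-L},\min(\lambda_k,t)\}.$$
The sum of the $\nu_k$ is at most $L$ at $t=0$ and at least $L$ at $t=t_N$. Choose $t\le t_N$ making it equal to $L$. The inequalities of Lemma 6.3 then hold.

The last $L$ entries of $\lambda$ sum to at most $L$, and each is at most $n/(n-L)\le\sqrt N$. Hence
$$s^2:=L^{-2}\sum_k\nu_k^2\le(N/L)^2(r_N^2+2N^{-1/2}).$$
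Put $y=c^2s$. Since $c^2\sim2\log N$, we have $y\to0$ under the first hypothesis, and $y$ is bounded under the second.

*The matrix.* Let $B$ be a Hadamard matrix of order $L$, and let $\pi$ be a uniform random permutation. Then
$$G=L^{-1}B\operatorname{diag}(\nu_{\pi(1)},\dots,\nu_{\pi(L)})B^T$$
is a correlation matrix with spectrum $\nu$.

For $i\ne j$, half of the products $B_{ik}B_{jk}$ equal $1$ and half equal $-1$. Match the two halves, and condition on the unordered pair of values of $\pi$ on each matched pair. Then $G_{ij}$ is a sum of terms $\pm(\nu_k-\nu_l)/L$ with independent fair signs. Since $(\nu_k-\nu_l)^2\le\nu_k^2+\nu_l^2$, we get $EG_{ij}^2\le s^2$ and $Ee^{uG_{ij}}\le e^{u^2s^2/2}$ for all real $u$. By the Cauchy–Schwarz inequality,
$$E\,|G_{ij}|e^{c^2|G_{ij}|}\le\sqrt2\,se^{y^2}.$$
For $c\ge1$, Mills' inequality gives $e^{-c^2}\le7c^2p^2$. Also $1/(1+x)\ge1-x$ for $x\ge0$. So some permutation satisfies
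$$\Delta:=\sum_{i<j}|G_{ij}|\exp\Big(-\frac{c^2}{1+|G_{ij}|}\Big)\le5(Lp)^2ye^{y^2}.$$
Fix this $G$. By Lemma 6.3, $F(\lambda,c)\ge P_G(\max_i|X_i|>c)$.

*Comparison with independence.* We use Berman's argument. By the identity of Plackett (1954), the derivative of a normal density in its $(i,j)$ correlation $\rho$ equals its mixed derivative in $x_i$ and $x_j$. So the derivative of the probability of $[-c,c]^L$ is bounded in absolute value by the sum of the bivariate densities at the four points $(\pm c,\pm c)$. This sum is at most
$$\frac{2}{\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{c^2}{1+|\rho|}\Big).$$
Integrating along $(1-u)I+uG$ for $0\le u<1$, and using $\arcsin x\le\pi x/2$, gives
$$\big|P_G(\max_i|X_i|\le c)-(1-p)^L\big|\le\Delta .$$
If $y\to0$, then $\Delta\to0$ and the first statement follows.

For the second statement, let $V$ be the number of $i$ with $|X_i|>c$. The same comparison, applied to each pair, gives $EV^2\le Lp+(Lp)^2+2\Delta$, which is bounded. Since $EV=Lp\to\tau$, the inequality $P(V>0)\ge(EV)^2/EV^2$ finishes the proof. ∎

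## 7 Numerical results

Table 1 compares the five formulas with $M^*$ on three spectra. Its entries are limits computed from Corollary 3.2.1, not simulation estimates.

- **A:** $n/10$ eigenvalues equal $10$, and the rest vanish.
- **B:** $\lambda_1=n/4+1/2$, the next $n/4$ eigenvalues equal $3/2$, and the rest equal $1/2$.
- **C:** equicorrelation with $\rho=1/2$.

| Effective number | A | B | C |
|---|---|---|---|
| Cheverud–Nyholt | 1 (0.050) | 0.938 (0.027) | 0.75 (0) |
| Li and Ji | 0.1 (0.401) | 0.75 (0.034) | 0.5 (0) |
| Gao et al. | 0.0995 (0.403) | 0.99 (0.026) | 0.99 (0) |
| Galwey | 0.1 (0.401) | 0.700 (0.036) | 0.5 (0) |
| Li et al. | 0.1 (0.401) | 0.625 (0.040) | 0.5 (0) |
| $M^*$ | 1 | 0.5 | 0 |

*Table 1: Limit of $M/n$, with the limiting worst-case FWER at $\alpha=0.05$ in parentheses.*

On spectrum A, four of the formulas allow eight times the nominal error rate. On B and C, all five correct less than the eigenvalues permit.

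## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.

Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. *Heredity* 87.

Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. *Statist. Probab. Lett.* 168. arXiv:1908.02193.

Datta, S. and Dey, M. (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.

Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. *Statist. Probab. Lett.* 193. arXiv:2110.05070.

Dudbridge, F. and Koeleman, B. P. C. (2004). Efficient computation of significance levels for multiple associations in large studies of correlated data, including genomewide association studies. *Am. J. Hum. Genet.* 75.

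Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* 105.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107.

Fan, K. and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.* 9.

Galwey, N. W. (2009). A new measure of the effective number of tests, a practical tool for comparing families of non-independent significance tests. *Genet. Epidemiol.* 33.

Gao, X., Starmer, J. and Martin, E. R. (2008). A multiple testing correction method for genetic association studies using correlated single nucleotide polymorphisms. *Genet. Epidemiol.* 32.

Hiltunen, C. and Rho, Y. (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.

Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

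Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, J. and Ji, L. (2005). Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. *Heredity* 95.

Li, M.-X., Gui, H.-S., Kwan, J. S. H. and Sham, P. C. (2011). GATES: a rapid and powerful gene-based association test using extended Simes procedure. *Am. J. Hum. Genet.* 88.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3.

Nyholt, D. R. (2004). A simple correction for multiple testing for single-nucleotide polymorphisms in linkage disequilibrium with each other. *Am. J. Hum. Genet.* 74.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Proschan, M. A. and Shaw, P. A. (2011). Asymptotics of Bonferroni for dependent normal test statistics. *Statist. Probab. Lett.* 81.

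Salyakina, D., Seaman, S. R., Browning, B. L., Dudbridge, F. and Müller-Myhsok, B. (2005). Evaluation of Nyholt's procedure for multiple testing correction. *Hum. Hered.* 60.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory* 63.
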